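\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Chip Lottery and Risk Aversion\\ in the Independent Chip Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of two theorems of Gilbert on the Independent Chip
Model (ICM). If prizes are nonincreasing in finishing place and last
place among the remaining players pays less than second, then a fair bet
between two players lowers the expected prize of each bettor and raises
that of everyone else. We use one lottery both to rank the players and
to settle a bet with two outcomes. The only effect of the bet is then to
move its loser back past some players who took no part in it.
\end{abstract}

\thispagestyle{empty}

\section{Introduction}

A poker tournament pays by finishing place, so a bet that breaks even in
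chips need not break even in money. Gilbert \cite{gil} proved that under
the Independent Chip Model, with nonincreasing prizes that are not
constant from second place down, a fair bet between two players costs
both of them money and benefits each of the others.

There is a simple reason for this. Think of the chips as lottery tickets,
and rank the players by how soon one of their tickets is drawn. Let two
players put tickets into a pot, and give the pot to the owner of the first
ticket drawn from it. This is a fair bet. The tickets the winner gains are
useless, since all of them come up after one the winner already had. The
tickets the loser gives up may be missed. We will turn this observation
into a proof of both of Gilbert's theorems.

\section{Earlier Work on the Model}

The ICM entered poker through Malmuth \cite{mal}. The same distribution
on rankings is known in psychology and statistics from the work of Luce
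\cite{luce} and Plackett \cite{pla}, and in horse racing from that of
Harville \cite{har}. Diaconis and Ethier \cite{de} recount its history and
compare it with gambler's ruin, while Kim \cite{kim} tests it against
tournament data. Both papers cite Gilbert's work, which contains the only
earlier proofs of his theorems that we know.

Gilbert splits the prizes into sub-tournaments and sorts the finishing
orders into classes. He sums over each class by means of an identity for
rational functions, proved by induction, and then finds the sign of a
second derivative. The theorem on uninvolved players takes a further
decomposition and summation. We keep his last step, the passage from
concavity to arbitrary fair bets. Everything before it is replaced by one
coupling, which serves for both theorems and never requires the
probability of a finishing order to be computed.

The lottery itself is not new. The picture of chips as tickets is poker
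folklore. Obtaining a weighted sample without replacement by deleting
repeats from independent draws is also standard; Ben-Hamou, Peres, and
Salez \cite{bps} use it to compare the two kinds of sampling. Its version
in continuous time is the race of exponential clocks, applied to this
model by Chatterjee, Diaconis, and Kim \cite{cdk} and by Inariba
\cite{ina}. The independence we use in Lemma~\ref{pot}(a) is the discrete
form of the familiar fact that the winner of such a race is independent of
the winning time. What we add is the idea of letting the lottery settle
the bet as well.

\section{The Independent Chip Model as a Lottery}

Suppose $n$ players remain, each with a positive fraction of the chips.
Let
$$m_{1}\ge m_{2}\ge\cdots\ge m_{n}$$
be the prizes for first through $n$th place, an unpaid place having prize
$0$. The ICM fills the places from the top, giving each place to one of
the players not yet placed with probability proportional to his or her
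stack. A player who loses every chip in a bet finishes last. (If several
do, they take the last places in some fixed order.)

To describe the lottery, identify the chips with the interval $[0,1)$ and
divide it among the players, so that the length of each stack is its
owner's fraction of the chips. Make an infinite sequence of independent
uniform {\it draws} from $[0,1)$. A player's {\it time} is the index of
the first draw that lands in his or her stack, or $\infty$ if the stack is
empty. With probability one, the players who have chips have finite,
distinct times, and we ignore events of probability zero from now on. Rank
the players by their times, earliest first.

\section{Risk Aversion by Coupling}

Let $A$ and $B$ be two players, who together hold a fraction $s$ of the
chips. We call the other players {\it bystanders} and give them fixed
intervals in $[s,1)$. For $0\le t\le s$, let $R(t)$ be the ranking
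produced by the lottery when $A$ holds $[0,t)$ and $B$ holds $[t,s)$. The
same draws are used for every $t$. Let $V_{P}(t)$ be the expected prize of
player $P$ under the ICM with these stacks.

Both theorems rest on the following two lemmas.

\begin{lem}\label{lottery}
The ranking produced by the lottery has the ICM distribution.
\end{lem}

\begin{proof}[Proof of Lemma]
Condition on the draws up to the one that fills the $k$th place, where
$k\ge0$. As long as some unplaced player has chips, the next place goes to
the owner of the first later draw that lands in an unplaced player's
stack. That draw is uniform on the union of those stacks, so it selects
each with probability proportional to its length.
\end{proof}

Now let $0\le \ell<x<r\le s$, and write $x=(1-\lambda)\ell+\lambda r$.
Starting from $t=x$, let $A$ stake $[\ell,x)$ and let $B$ stake $[x,r)$.
Award the {\it pot} $[\ell,r)$ to the player whose stake is drawn first.
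This moves the boundary between the two stacks to a random point $X$,
equal to $r$ if $A$ wins and to $\ell$ if $B$ wins.

\begin{lem}\label{pot}
The rankings $R(x)$ before the bet and $R(X)$ after it have these
properties.
\begin{enumerate}
\item[(a)] The expected prize of any player $P$ in $R(X)$ is
$(1-\lambda)V_{P}(\ell)+\lambda V_{P}(r)$.
\item[(b)] $R(X)$ is obtained from $R(x)$ by moving the loser of the pot
back past zero or more bystanders.
\item[(c)] For any ordering $C_{3},\ldots,C_{n}$ of the bystanders, there
is positive probability that
$$R(x)=(B,A,C_{3},\ldots,C_{n})\quad\text{and}\quad
R(X)=(B,C_{3},\ldots,C_{n},A).$$
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma]
(a) Keep a record of the draws, writing only the word ``pot'' for each
draw in $[\ell,r)$. The record determines both $R(\ell)$ and $R(r)$, since
in each of these the whole pot has one owner. Given the record, the first
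draw in the pot is still uniform on $[\ell,r)$, so $A$ wins with
probability $(x-\ell)/(r-\ell)=\lambda$. Thus $X$ is independent of
$R(\ell)$ and $R(r)$, and (a) follows from Lemma~\ref{lottery}.

(b) The bystanders' times do not change. Neither does the winner's, since
the winner already owned the first draw in the pot. The loser's time can
only increase. If it does, then the loser's first draw was in the pot, so
it came after a draw in the winner's stake, and the loser was already
behind the winner.

(c) This happens whenever the first $n$ draws land, in order, in $B$'s
stake, in $A$'s stake, and in the stacks of $C_{3},\ldots,C_{n}$.
\end{proof}

Suppose $A$ holds a fraction $x$ of the chips, with $0<x<s$. A {\it fair
bet} between $A$ and $B$ transfers a random amount $W$ from $B$ to $A$,
where $0\le x+W\le s$, $E[W]=0$, and $W$ is not almost surely $0$. It may
have any number of outcomes. The bet changes the expected prize of player
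$P$ from $V_{P}(x)$ to $E[V_{P}(x+W)]$.

We can now prove the main theorem, Theorem~1 of \cite{gil}. Gilbert's
hypothesis that some remaining player will be paid less than second place
reads $m_{2}>m_{n}$ in our notation.

\begin{thm}[Gilbert]\label{main}
Suppose $m_{1}\ge\cdots\ge m_{n}$ and $m_{2}>m_{n}$. Under the ICM, a fair
bet between two players strictly lowers the expected prize of each of
them.
\end{thm}

\begin{proof}
By symmetry we need only consider $A$. By Lemma~\ref{pot}(b), $A$ is never
paid more in $R(X)$ than in $R(x)$. By (c), $A$ is paid $m_{2}-m_{n}$ less
with positive probability. Hence, by (a),
$$(1-\lambda)V_{A}(\ell)+\lambda V_{A}(r)<V_{A}(x).$$
As this holds for all $0\le\ell<x<r\le s$, the function $V_{A}$ is
strictly concave on $[0,s]$. Jensen's inequality gives
$E[V_{A}(x+W)]<V_{A}(x)$ for every fair bet $W$.
\end{proof}

The places the bettors give up go to the bystanders, and this yields
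Theorem~2 of \cite{gil}.

\begin{thm}[Gilbert]\label{bystander}
Suppose $m_{1}\ge\cdots\ge m_{n}$ and $m_{2}>m_{n}$. Under the ICM, a fair
bet between two players strictly raises the expected prize of every other
player.
\end{thm}

\begin{proof}
By Lemma~\ref{pot}(b), a bystander $C$ is never paid less in $R(X)$ than
in $R(x)$. Choose $j$ with $3\le j\le n$ and $m_{j-1}>m_{j}$. Taking
$C_{j}=C$ in (c), we see that $C$ is paid more with positive probability.
By (a), $V_{C}$ is strictly convex on $[0,s]$, and Jensen's inequality
gives $E[V_{C}(x+W)]>V_{C}(x)$.
\end{proof}

For an example, take three players with equal stacks and prizes $1,1,0$,
and let $A$ and $B$ stake all their chips. The table shows what the bet
does to each of the six equally likely rankings.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Before the bet & $ABC$ & $BAC$ & $ACB$ & $BCA$ & $CAB$ & $CBA$\\
\hline
Winner of the pot & $A$ & $B$ & $A$ & $B$ & $A$ & $B$\\
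\hline
After the bet & $ACB$ & $BCA$ & $ACB$ & $BCA$ & $CAB$ & $CBA$\\
\hline
\end{tabular}
\end{center}
Only the first two rankings change. Each bettor loses $1/6$ in expected
prize money, and $C$ gains $1/3$.

Gilbert shows that both theorems can fail for fair bets among three or
more players. Even with a single pot, one loser may then fall behind
another, so a bettor can move up. A single pot still cannot hurt a
bystander, however, and we finish with his corollary to this effect.

\begin{cor}[Gilbert]\label{multi}
Suppose $m_{1}\ge\cdots\ge m_{n}$ and $m_{2}>m_{n}$. Let two or more
players put positive stakes into a pot, which goes to one of them with
probability proportional to his or her stake. Under the ICM, the expected
prize of every player $C$ with no stake in the pot strictly increases.
\end{cor}

\begin{proof}
Award the pot to the player whose stake is drawn first. By the argument
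for Lemma~\ref{pot}(a), the resulting ranking gives the correct expected
prizes after the bet. No player's time decreases and $C$'s is unchanged,
so nobody overtakes $C$. Let $A$ and $B$ be two of the bettors, and choose
$j\ge3$ with $m_{j-1}>m_{j}$. With positive probability the first $n$
draws land in $B$'s stake, in $A$'s stake, and then once in each of the
other stacks, the $j$th draw being $C$'s. In that case $A$ falls behind
$C$, who gains at least $m_{j-1}-m_{j}$.
\end{proof}

\end{document}
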